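# Interpretable Optimal Stopping Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree policy decides whether to stop a stochastic system by passing its state through a binary tree of threshold tests. Ciocan and Mišić found experimentally that small trees are nearly optimal for multi-asset options, but the trees in their quantitative guarantee have exponentially many leaves in the number of assets. We prove that polynomially many suffice. Every bounded best-of option on $n$ assets with $T$ exercise dates has an $\epsilon$-optimal axis-aligned tree with at most $(2nT)^{k(\epsilon)}$ leaves, even with knock-out barriers and arbitrary dependence between assets. For the knock-out max-call and fixed $\epsilon$, the tree can be built from sample trajectories in polynomial time. The proof rests on a property of all bounded Markov stopping problems: a near-optimal decision requires only the last-passage dates of the payoff along a number of scenarios that depends on $\epsilon$ alone. The general exponent is large. For independent assets it is polynomial in $1/\epsilon$, and without barriers its optimal order is $\epsilon^{-2}$, up to logarithms. In contrast, worst-of options can require $n^{\Omega(\sqrt n)}$ leaves at fixed accuracy.

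## 1. Introduction

In an optimal stopping problem, a decision maker watches a stochastic system and chooses one date at which to collect a reward. The standard high-dimensional example is the exercise of a Bermudan option on many assets. Dynamic programming and its approximations express the decision through a function of all the prices, which makes it hard to explain.

Ciocan and Mišić (2018) proposed writing the policy as a binary tree. On a knock-out max-call option, their trees outperformed regression and duality methods and came within 1.5% of a dual upper bound. Their stated aims were to identify important problems on which trees lose little, and to find such trees from data.

Their theory does not explain this success. Under Lipschitz and density assumptions, it gives an $\epsilon$-optimal tree of depth of order $T+n\log(nT/\epsilon)$. That tree encodes a grid, so it has exponentially many leaves. They ask whether other assumptions yield shallower trees. They also show that fitting a tree to a sample is NP-hard even when only the leaf actions are free. It was therefore unclear whether compact near-optimal trees exist beyond the instances tested, and whether they can be found.

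Our contributions are as follows.

1. **Polynomial-size trees.** For best-of options with barriers, we construct $\epsilon$-optimal trees of size polynomial in both $n$ and $T$ (Theorem 1). The joint distribution of returns at each date is arbitrary, and no smoothness is assumed. The class contains all the simulated option instances of Ciocan and Mišić.

2. **Logarithmic depth in general.** If a split may ask what the payoff would do under a fixed scenario, every bounded Markov stopping problem has an $\epsilon$-optimal tree of depth $O_\epsilon(\log T)$, in any dimension (Theorem 2).

3. **The price of interpretability.** For independent assets without barriers, the worst-case exponent of the tree size is $\epsilon^{-2}$ up to logarithms. For identical assets, it suffices to watch about that many of the highest prices. Polynomial size fails when the maximum over assets is replaced by a minimum (Theorems 3 and 4).

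Section 2 discusses earlier work. Section 3 defines the problem and states the general results, and Section 4 gives the construction. Section 5 treats independent assets, and Section 6 concludes. Proofs are in the electronic companion.

## 2. Literature review

Three lines of research are relevant.

**Learning stopping policies.** Besides Ciocan and Mišić (2018), Assing and Zhi (2022) build stopping rules from trees. Goel et al. (2017) bound the sample size needed to compete with the best policy in a given class, and Jin et al. (2024) do so for thresholds with correlated rewards. Our question is how large a tree must be to compete with the unrestricted optimum.

**High-dimensional optimal stopping.** Gonon (2022) approximates value functions by polynomial-size neural networks for a fixed number of dates. Nested simulation (Broadie and Glasserman 1997) uses a number of paths that is independent of dimension but exponential in $T$. Goldberg and Chen (2018) reduce this to $e^{O(\epsilon^{-2})}T^{O(1/\epsilon)}$.

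When a simulation procedure is written out as a tree, the number of payoffs it inspects enters the *exponent* of the size. A bound polynomial in $T$ therefore does not give a polynomial-size tree. Our procedure extracts a number of dates that is independent of $T$. To our knowledge, no earlier result gives near-optimal trees of size polynomial in both $n$ and $T$.

**Techniques.** For zero-one payoffs, our representation of the value is the last-exit formula of Chung (1973). We solve the resulting variational inequality by projected stochastic approximation, following the standard analysis (Nemirovski et al. 2009). Recursive evaluation of such iterates appears in Zhang and Jaillet (2025) and Cetin et al. (2025). Stopping at random opportunities is studied by Dupuis and Wang (2002), and freezing a simulator's randomness by Ng and Jordan (2000). Section 5 uses the idea of reading influential coordinates and applying concentration to the rest, as Feldman et al. (2013) do for submodular functions.

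## 3. Problem definition

### 3.1. Optimal stopping model

The system starts at $x(1)=\bar x$ and evolves as
$$x(t+1)=F_t(x(t),\xi_t),$$
where the shocks $\xi_1,\dots,\xi_{T-1}$ are independent and all maps are measurable. Every Markov process on a Borel subset of Euclidean space can be written this way. A *scenario* from $(t,x)$ is a sequence of shocks for the remaining dates.

Stopping at date $t\in[T]=\{1,\dots,T\}$ pays $g(t,x(t))\in[0,1]$, with discounting included. Never stopping pays zero. Write $J^\pi$ for the expected reward of a policy and $J^*$ for the optimum. A policy is $\epsilon$-optimal if $J^\pi\ge J^*-\epsilon$. Throughout, $0<\epsilon\le1/2$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.2. Best-of options

A *best-of option* has state $x=(p_1,\dots,p_n,y)$, consisting of real prices and a survival indicator with $y(1)=1$. Its dynamics and payoff are
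$$p_i(t+1)=\phi_{t,i}(p_i(t),\xi_t),\qquad y(t+1)=y(t)\prod_i\mathbb I\{p_i(t+1)\in I_{t+1,i}\},$$
$$g(t,x)=y\max_i g_i(t,p_i).$$
The functions $\phi_{t,i}(\cdot,\xi)$ and $g_i(t,\cdot)\in[0,1]$ are nondecreasing, and the $I_{t,i}$ are nonempty intervals. We call $g_i$ the *offer* of asset $i$. Puts are covered by negating prices.

The option has *no barriers* if every interval is $\mathbb R$. The assets are *independent* if $\xi_t$ has $n$ independent components and $\phi_{t,i}$ uses only the $i$th.

**Example.** The knock-out max-call with strike $K$, barrier $B>K$ and discount factor $\beta$ has
$$\phi_{t,i}=p_i\xi_{t,i},\qquad I_{t,i}=(-\infty,B),\qquad g_i=\beta^{t-1}\min\Big\{1,\frac{(p_i-K)^+}{B-K}\Big\}.$$
The positive returns $\xi_{t,1},\dots,\xi_{t,n}$ may have any joint distribution.

### 3.3. Tree policies

A *tree policy* is a binary tree with leaves labelled **stop** or **go**. Each split compares the date, the payoff or one state variable with a constant. We allow strict and weak inequalities. Moving thresholds slightly makes all splits of the form "$\le\theta$" at arbitrarily small cost.

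A *chain* is a list of splits that are evaluated in order until one gives a designated answer. A typical chain asks for the first asset above its threshold. Its outcome is the split at which it exits, or "none".

### 3.4. Approximate optimality of tree policies

The following theorems hold with one function
$$k(\epsilon)=\exp\big(O(\epsilon^{-7}\log(1/\epsilon))\big).$$

**Theorem 1.** *Every best-of option has an $\epsilon$-optimal tree policy in which each root-to-leaf path passes through at most $k(\epsilon)$ chains, each with at most $2nT$ outcomes. In particular, the tree has at most $(2nT)^{k(\epsilon)}$ leaves.*

*For the knock-out max-call, a tree of this form with $\mathbb E J^\pi\ge J^*-\epsilon$ can be computed from $k(\epsilon)T$ independent price trajectories in $(2nT)^{O(k(\epsilon))}$ arithmetic operations, without knowing the return distributions.*

For a general system, a *scenario split* asks: "Starting from the current state, would this fixed scenario produce a payoff of at least $\ell$ on some date $s$ or later?" One forward simulation answers it.

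**Theorem 2.** *Every problem in Section 3.1 has an $\epsilon$-optimal tree of depth at most $k(\epsilon)\lceil\log_2(T+1)\rceil$ that uses date splits, payoff splits and scenario splits.*

Two remarks are in order.

(a) Theorem 1 is compatible with the NP-hardness of the sample average problem. Our construction chooses its own topology and does not maximize the in-sample reward.

(b) An unbounded nonnegative payoff can be capped at $G$ and rescaled. The loss is then at most $\epsilon G+\mathbb E(\max_t g(t,x(t))-G)^+$.

## 4. Construction algorithm

We express the value function through a few dates on each trajectory, estimate it from those dates, and then control how often the policy consults the estimate.

### 4.1. Records

Put $R=\lceil4/\epsilon\rceil$ and round the payoff to $Z=\lfloor Rg\rfloor/R$. The numbers $\ell\in\{1/R,2/R,\dots,1\}$ are called *levels*.

At a node $v=(t,x)$, let $V(v)$ be the optimal value for the payoff $Z$. Equivalently, it is the supremum over stopping times of the shocks. Let $C(v)$ be the continuation value, with $C=0$ at date $T$. Then $V=\max\{Z,C\}$.

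A date $s$ is a *record* of a trajectory if $Z$ is positive at $s$ and strictly smaller at every later date. For example, the payoffs $(0.2,0.6,0.4,0.6,0.2,0.4)$ have records at dates 4 and 6. Records have distinct levels, so **a trajectory has at most $R$ records, whatever its length.**

Let $q(t,x)$ be the probability that $t$ is a record, starting from $(t,x)$. For bounded $f$, define
$$Hf(t,x)=\mathbb E_{t,x}\sum_{s\ge t\text{ a record}}f(s,x(s))
=\mathbb E_{t,x}\sum_{s=t}^T(qf)(s,x(s)).\tag{1}$$
The second equality is the Markov property. The operator $H$ is linear, preserves order and satisfies $H1\le R$.

**Lemma 1.** *We have $0\le V-C\le q$. There is a function $b^*$ with values in $[0,1]$ such that*
$$V=Hb^*,\qquad (V-Z)b^*=0.$$
*Moreover, every bounded $f$ satisfies, at every node,*
$$H(f\cdot Hf)\ge\tfrac12(Hf)^2.\tag{2}$$

The value is thus an expected sum of at most $R$ weights. Inequality (2) lets us compute the weights in a number of iterations independent of $T$.

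### 4.2. Estimating the value

Set $\eta=1/(16R^5)$ and $L=256R^7$. Every call below uses fresh independent randomness.

**Algorithm 1.**

- $\mathrm{Weight}(v,j)$: Set $W_0=0$. For $i=0,\dots,j-1$, let $W_{i+1}$ be the projection onto $[0,1]$ of
$$W_i+\eta\big(Z(v)-\mathrm{Sum}(v,i)\big).$$
Return $W_j$.
- $\mathrm{Sum}(v,j)$: Draw one scenario from $v$. Return the sum of $\mathrm{Weight}(v',j)$ over the record nodes $v'$ of its trajectory.
- $\mathrm{Estimate}(v)$: Return the median of $2\lceil12\ln R\rceil+1$ independent copies of $\frac1L\sum_{j=0}^{L-1}\mathrm{Sum}(v,j)$.

**Lemma 2.** *At every node, $\mathrm{Estimate}(v)$ is within $1/R$ of $V(v)$ with probability at least $1-R^{-3}$. It always draws at most $\exp(O(R^7\log R))$ scenarios.*

### 4.3. Deciding when to stop

Consulting the estimate at every date would create $T$ chances to stop by mistake. We consult it only when there is evidence that the current payoff may not recur.

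An *alarm policy* uses the current node and fresh randomness to produce an alarm indicator and a number $\hat V$. It stops exactly when the alarm sounds and $Z\ge\hat V-1/R$. Let $\alpha(v)$ be its alarm probability and put
$$d(v)=\big((1-\alpha(v))q(v)-\alpha(v)/R\big)^+.$$
Let $\mathcal E$ be the event that, at some date on the unstopped trajectory, the alarm sounds and $|\hat V-V|>1/R$.

**Lemma 3.** *Every alarm policy satisfies*
$$J^*-J^\pi\le\frac3R+\Pr(\mathcal E)+\sum_t\mathbb E\,d(t,x(t)).$$

**Algorithm 2.** At $v=(t,x)$, draw $R$ scenarios. Sound the alarm if $t$ is a record in at least one of them. Use $\hat V=\mathrm{Estimate}(v)$.

Here $\alpha=1-(1-q)^R\le Rq$. Also $(1-\alpha)(1+Rq)\le(1-q^2)^R\le1$. Consequently,
$$d=0,\qquad \sum_t\mathbb E\,\alpha(t,x(t))\le R\cdot H1(1,\bar x)\le R^2.\tag{3}$$
Lemma 2 gives $\Pr(\mathcal E)\le1/R$. By Lemma 3, Algorithm 2 loses at most $4/R\le\epsilon$.

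### 4.4. Writing the policy as a tree

Once the scenarios are frozen, Algorithm 2 uses the state only to find record dates and their levels. In a best-of option, a future price under a fixed scenario is a monotone function of that asset's current price. Chains of price thresholds therefore find the knock-out date and the records. Section EC.2 gives the details.

## 5. Application to independent assets

Independence removes the need for nested scenarios and greatly reduces the exponent. Part (a) below covers the main experiment of Ciocan and Mišić.

**Theorem 3.** *Consider a best-of option on independent assets.*

*(a) There is an $\epsilon$-optimal tree policy with $(nT/\epsilon)^{O(\epsilon^{-6})}$ leaves.*

*(b) Without barriers, there is one with $(nT/\epsilon)^{O(k_0)}$ leaves, where*
$$k_0=O\big(\epsilon^{-2}\log^3(1/\epsilon)\big).$$
*At each date it lists the assets that exceed fixed thresholds. If more than $k_0$ are listed, it continues. Otherwise, it compares the payoff with a target determined by the date and the listed assets and prices.*

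*If the assets also have identical initial prices, dynamics and offer functions, the policy in (b) depends only on the date and the $k_0+1$ highest prices.*

These are existence results, since the targets are conditional expectations under the true model. The next theorem shows that the exponent in (b) is nearly sharp and that the best-of structure matters.

**Theorem 4.**

*(a) For all sufficiently small $\epsilon$ and all $n\ge\epsilon^{-4}$, there is a max-call on $n$ independent assets, with $T=3$ and no barriers, for which every $\epsilon$-optimal tree policy has $n^{\Omega(\epsilon^{-2})}$ leaves.*

*(b) Replace $\max_i g_i$ by $\min_i g_i$. For large even $n$, there is an instance with independent assets, no barriers and $T=n/2+2$ for which every tree policy losing less than $1/30$ has $n^{\Omega(\sqrt n)}$ leaves.*

## 6. Conclusion

At any fixed accuracy, tree policies for best-of options avoid the curse of dimensionality, regardless of how the assets move together. The reason is that stopping is useful only when the payoff may not recur, and a trajectory contains few such last chances.

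Our constants are far too large to recommend Algorithm 2 in practice, and we do not prove that the greedy heuristic of Ciocan and Mišić finds comparable trees. The main open question is whether the exponent is polynomial in $1/\epsilon$ under arbitrary dependence.

## Electronic companion

### EC.1. Proofs for Section 4

**Proof of Lemma 1.** Put $a=V-C=(Z-C)^+$. If $Z(v)=0$, then $a(v)=0$. Otherwise, waiting for the first later date with payoff at least $Z(v)$ succeeds with probability $1-q(v)$. Hence $C\ge Z(1-q)$, and $a\le q$.

Define $b^*=a/q$, with $b^*=0$ where $q=0$. If $b^*>0$, then $V=Z$. Iterating $V=a+C$ gives
$$V(t,x)=\mathbb E_{t,x}\sum_{s\ge t}a(s,x(s))=Hb^*(t,x).$$

For (2), start at any node and write $U_s=(qf)(s,x(s))$. By (1) and the Markov property,
$$H(f\cdot Hf)=\mathbb E\sum_{s\le s'}U_sU_{s'}
\ge\tfrac12\mathbb E\Big(\sum_sU_s\Big)^2\ge\tfrac12(Hf)^2.\qquad\square$$

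**Proof of Lemma 2.** Let $b_j(v)=\mathbb E\,\mathrm{Weight}(v,j)$ and $f_j=b_j-b^*$. Within a call at $v$, the variable $\mathrm{Sum}(v,j)$ lies in $[0,R]$, has mean $Hb_j(v)$ and is independent of $W_j$. Projection onto $[0,1]$ does not increase the distance to $b^*(v)$. Therefore, at every node,
$$\mathbb E(W_{j+1}-b^*)^2\le\mathbb E(W_j-b^*)^2-2\eta f_j(Hb_j-Z)+\eta^2R^2.$$
By Lemma 1,
$$f_j(Hb_j-Z)=f_jHf_j+b_j(V-Z)\ge f_jHf_j.$$
Summing over $j<L$ and using $(b^*)^2\le b^*$ gives
$$2\eta\sum_{j<L}f_jHf_j\le b^*+L\eta^2R^2.$$
Apply $H$ to both sides. From (2), $Hb^*=V\le1$ and $H1\le R$, we obtain
$$\frac1L\sum_{j<L}(Hb_j-V)^2\le\frac1{\eta L}+\eta R^3=\frac1{8R^2}.$$

Thus $\frac1L\sum_{j<L}\mathrm{Sum}(v,j)$ has squared bias at most $1/(8R^2)$. Its terms are independent, so its variance is at most $R^2/L\le1/(8R^2)$. It misses $V(v)$ by more than $1/R$ with probability at most $1/4$. By Hoeffding's inequality, the median of $m\ge24\ln R$ copies does so with probability at most $e^{-m/8}\le R^{-3}$.

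If $n_j$ is the largest number of scenarios drawn by $\mathrm{Sum}(\cdot,j)$, then $n_j\le1+R\sum_{i<j}n_i$. Hence $n_j\le(R+1)^j$, which gives the stated count. $\square$

**Proof of Lemma 3.** Replace $\hat V$ by $V$ whenever they differ by more than $1/R$. This changes the reward only on $\mathcal E$.

Let $\rho(v)$ be the stopping probability of the modified policy, and $\tau$ its stopping time. Its one-step loss is
$$V-\rho Z-(1-\rho)C=\rho(V-Z)+(1-\rho)(V-C).$$
If $V>Z$, the second term vanishes, and $\rho>0$ requires $V-Z\le2/R$. If $V=Z$, then $\rho=\alpha$, and Lemma 1 bounds the loss by $(1-\alpha)q\le\rho/R+d$. In both cases the loss is at most $2\rho/R+d$.

Summing the losses over the dates $t\le\min\{\tau,T\}$ and taking expectations gives
$$V(1,\bar x)-\mathbb E Z(\tau,x(\tau))\le\frac2R\Pr(\tau\le T)+\sum_t\mathbb E\,d(t,x(t)).$$
The result follows because $Z\le g\le Z+1/R$. $\square$

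### EC.2. Proofs of Theorems 1 and 2

**Freezing the scenarios.** Let $N=\exp(O(R^7\log R))$ bound the number of scenarios in one run of Algorithm 2. For each date, draw a separate table of $N$ independent full shock sequences. Answer the $j$th request for a scenario with the appropriate tail of row $j$.

A requesting node depends only on the current state and earlier rows, so each request receives a scenario with the correct conditional law. Fixed tables define a deterministic policy. Its value, averaged over the tables, equals that of Algorithm 2 and is at least $J^*-\epsilon$. Some choice of tables is therefore $\epsilon$-optimal.

Fix the tables and the date $t$. By induction over the requests, every simulated trajectory is a tail of the trajectory $x^w$ generated from $(t,x)$ by a sequence $w$ spliced from table rows. The splice dates are records found earlier. Thus $w$ is determined by the record dates and levels already found.

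For each level $\ell$, put
$$\lambda_\ell(w)=\max\{s\ge t:g(s,x^w(s))\ge\ell\},$$
with value "none" if the set is empty. The records of $x^w$ are exactly these dates. The level of a record $s$ is the largest $\ell$ with $\lambda_\ell(w)=s$. The records of a tail are the records of $x^w$ that lie in that tail.

The policy consequently needs only $t$, $Z(t,x)$ and at most $RN$ adaptively chosen dates $\lambda_\ell(w)$. Set
$$k(\epsilon)=2+R+(R+1)N.$$

**Proof of Theorem 2.** Find $t$ by binary search and $Z(t,x)$ with at most $R$ payoff splits. Each $\lambda_\ell(w)$ is found by binary search with $\lceil\log_2(T+1)\rceil$ scenario splits. $\square$

**Proof of Theorem 1.** Use one chain to find $t$ and one to find $y$. If $y=0$, continue, since all remaining payoffs vanish.

For fixed $w$, the price $p_i^w(s)$ is a nondecreasing function of $p_i$. Each of the following conditions therefore defines a half-line in $p_i$, possibly empty or all of $\mathbb R$:

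- $p_i^w(s)$ lies above $I_{s,i}$;
- $p_i^w(s)$ lies below $I_{s,i}$;
- $g_i(s,p_i^w(s))\ge\ell$.

For each $w$, one chain tests the first two conditions for every asset, in the order $s=t+1,\dots,T$. Its first success gives the knock-out date $D$. Put $D=T+1$ if there is none.

Next, for each level $\ell$, a chain tests the third condition for every asset, in the order $s=D-1,\dots,t$. Its first success gives $\lambda_\ell(w)$. Finally, $R$ chains of tests with $s=t$ determine $Z(t,x)$.

Each chain has at most $2nT$ outcomes, and each path uses at most $k(\epsilon)$ chains.

For the max-call, the table rows are the returns of the sample trajectories. Each threshold is an explicit price level divided by a product of returns. Enumerating the chain outcomes and replaying Algorithm 2 constructs the tree within the stated time. $\square$

### EC.3. Proof of Theorem 3

We use two standard inequalities.

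- **Efron–Stein** (Boucheron et al. 2013, Theorem 3.1). If $f$ is a bounded function of independent variables and $f_i$ does not depend on the $i$th, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.
- **Freedman** (1975). Suppose a martingale starts at zero, has increments bounded in absolute value by $\delta$, and has total conditional variance at most $\sigma^2$. Its final absolute value exceeds $z$ with probability at most $2\exp(-z^2/(2\sigma^2+2\delta z/3))$.

**Price cells.** Fix a date $t$, an asset $i$ and $\gamma\in(0,1)$. Starting from price $p$, define the asset's *signature* as the indicators, over all remaining dates, of the following events: its offer reaches a given level, its price is above the interval, and its price is not below the interval.

There are at most $T(R+2)$ indicators, each nondecreasing in $p$ for fixed shocks. Let $\Psi(p)$ be their expected sum. The level sets of $\lfloor\Psi/\gamma\rfloor$ are intervals, which we call *cells*. There are at most $T(R+2)/\gamma+1$ of them.

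Under common shocks, two prices in one cell have different signatures with probability less than $\gamma$. The signatures determine the rounded payoffs. Hence moving one price within its cell changes $V$ by at most $\gamma$.

#### Proof of part (a)

**The policy.** Use the alarm of Algorithm 2, so that (3) holds. At a date $t$ with $y=1$, run $m=3R^5$ further independent scenarios through the chains of Section EC.2. A scenario *names* an asset if one of its chains exits at a test on that asset. Read the cell of every asset named by these $m$ scenarios, with $\gamma=1/(m(R+1))$.

For fixed scenarios, the outcomes of all these tests, including the alarm's chains, partition the price space into boxes. Let $\hat V$ be the mean of $V(t,x(t))$ conditional on the box and on $y(t)=1$. Survival is an intersection of events concerning separate assets, so the prices are independent under this conditioning.

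**The influence of one asset.** Let $V^{-i}$ be the value after deleting asset $i$'s offers and barriers. It does not depend on $p_i$. At a fixed node, take an optimal stopping time $\tau$ for $V$ and define:

- $\nu_i$, the probability that a scenario names $i$;
- $\omega_i$, the probability that $Z_\tau>0$ and $i$ is the lowest-indexed asset with that rounded offer;
- $\kappa_i$, the probability that a knock-out occurs and only $i$ breaches its interval at the first knock-out date.

Then $\sum_i\omega_i\le1$, $\sum_i\kappa_i\le1$ and $\kappa_i\le\nu_i$.

Outside the event defining $\kappa_i$, deletion leaves the knock-out date unchanged and cannot increase a payoff. Thus $V^{-i}-V\le\kappa_i$.

Using $\tau$ after deletion gives $V-V^{-i}\le\omega_i$. Alternatively, stop at the first date from $\tau$ onward at which the reduced contract pays at least $Z_\tau$. If $Z_\tau>0$ and the realized scenario does not name $i$, the chain for level $Z_\tau$ exhibits such a date, with an offer from another asset. Hence $V-V^{-i}\le\nu_i$ as well. Together,
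$$(V-V^{-i})^2\le\nu_i(\omega_i+\kappa_i).$$

**The estimation error.** Apply Efron–Stein within each box. For an unnamed asset, compare $V$ with $V^{-i}$. For a named asset, replace its price by a fixed point of its cell. The named assets contribute at most $m(R+1)\gamma^2\le1/m$.

The alarm indicator is constant on each box. Given the state and the alarm scenarios, asset $i$ is unnamed with probability $(1-\nu_i)^m$. Since $\nu(1-\nu)^m\le1/m$,
$$\mathbb E\big[\mathbb I\{\text{alarm}\}(\hat V-V)^2\big]
\le\mathbb E\Big[\mathbb I\{\text{alarm}\}\Big(\frac1m+\sum_i(1-\nu_i)^m\nu_i(\omega_i+\kappa_i)\Big)\Big]
\le\frac3m\Pr(\text{alarm}).$$
Markov's inequality and (3) give $\Pr(\mathcal E)\le3R^4/m=1/R$. Lemma 3 bounds the loss by $\epsilon$, and the scenarios can be frozen without increasing it.

A path uses $O(R^6)$ chains and cell readings, each with $(nTR)^{O(1)}$ outcomes. This gives the size bound. $\square$

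#### Proof of part (b)

Set
$$M=\lceil8\ln R\rceil,\qquad\delta=\frac1{16R^2M^2},\qquad\gamma=\frac\delta{nT},\qquad k_0=\frac{3M}\delta.$$
Let $O_i(s)$ be the rounded offer of asset $i$, so that $Z=\max_iO_i$.

**Step 1: A reserve payoff.** For each level $\ell$, let $s_\ell$ be the last date $s$ such that
$$\sum_i\Pr\big(O_i(s')\ge\ell\text{ for some }s'\ge s\big)\ge M,$$
or zero if there is none. The dates $s_\ell$ are nonincreasing in $\ell$. Put $r_s=\max\{\ell:s\le s_\ell\}$, with an empty maximum equal to zero. Then $\ell>r_s$ exactly when $s>s_\ell$, and
$$\sum_i\Pr\big(O_i(s)\ge\ell\text{ for some }s>s_\ell\big)\le M.\tag{4}$$

Let $\mathcal D$ be the event that, for some $\ell$ with $s_\ell\ge1$, no offer reaches $\ell$ from date $s_\ell$ onward. Independence gives $\Pr(\mathcal D)\le Re^{-M}$.

Let $V'$ be the value for the payoff $\max\{Z,r\}$. Collecting the reserve can be replaced by waiting for an offer at least as large, which succeeds outside $\mathcal D$. Therefore
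$$0\le(V'-V)(t,x(t))\le\Pr(\mathcal D\mid\xi_1,\dots,\xi_{t-1}).$$
By Doob's maximal inequality,
$$\Pr\big(V'-V>1/(2R)\text{ at some date}\big)\le2R^2e^{-M}.\tag{5}$$

**Step 2: The list.** At date $t$, define
$$u_i(p)=\mathbb E\Big[\max_{s\ge t}(O_i(s)-r_s)^+\,\Big|\,p_i(t)=p\Big].$$
Averaging (4) over levels gives $\sum_i\mathbb E u_i(p_i(t))\le M$. List asset $i$ if $u_i(p_i)>\delta$. This is a threshold test because $u_i$ is nondecreasing.

Let $\hat V$ be the mean of $V'$ conditional on the list and the cells of the listed prices. The prices remain independent under this conditioning. Reveal them one at a time and consider the martingale of conditional means of $V'$.

Deleting asset $i$ gives a function independent of $p_i$ and lowers $V'$ by an amount in $[0,u_i(p_i)]$. An unlisted asset therefore contributes an increment of absolute value at most $\delta$, with conditional variance at most
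$$\mathbb E[u_i^2\mid u_i\le\delta]\le\delta\,\mathbb E u_i.$$
A listed asset contributes an increment of absolute value at most $\gamma$. The total conditional variance is at most $\delta M+\delta^2$. Conditionally on the list and cells, Freedman's inequality gives
$$\Pr\big(|\hat V-V'|>1/(2R)\big)\le2\exp\Big(-\frac1{16R^2\delta M}\Big)=2e^{-M}.\tag{6}$$

**Step 3: The alarm.** Let $q_i(p)$ be the probability that $t$ is a record of $O_i$, given $p_i(t)=p$. Let $\bar q_i(p)\le q_i(p)+\gamma$ be its supremum over the cell of $p$. Define
$$Q_t=\mathbb I\{t=s_\ell\text{ for some }\ell\}+\sum_{i:O_i(t)>r_t}\bar q_i(p_i),\qquad\alpha=\min\{1,RQ_t\}.$$
Sound the alarm when a fresh uniform variable is below $\alpha$.

An asset in this sum has $u_i\ge1/R>\delta$, so it is listed. Its current rounded offer is constant on its cell. Thus $\alpha$ depends only on the list and cells.

Each asset has at most one record at each level. By (4),
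$$\sum_t\mathbb E Q_t\le R+RM+nT\gamma\le3RM.\tag{7}$$

Suppose $Z=\ell>0$. If $t\ge s_\ell$, then $q\le Q_t$, because either $t=s_\ell$ or an asset offering $\ell$ appears in the sum. Hence $d=0$. If $t<s_\ell$, a record at $t$ implies $\mathcal D$. Since $d\le q$ and there are at most $R$ records,
$$\sum_t\mathbb E\,d(t,x(t))\le R^2e^{-M}.$$
Also, (5)–(7) give $\Pr(\mathcal E)\le(2R^2+6R^2M)e^{-M}$.

**Step 4: Limiting the list.** The list length is a sum of independent indicators with mean $\mu\le M/\delta$. It reaches $k_0$ with probability at most $e^{(e-1)\mu-k_0}\le e^{-M}$.

Modify the policy to continue whenever more than $k_0$ assets are listed. In that event, at least $k_0$ assets other than any given $i$ are listed, and the latter event is independent of $p_i$. Applying this to each term of $Q_t$ shows that the modification overrides an alarm with probability at most
$$Re^{-M}\sum_t\mathbb E Q_t\le3R^2Me^{-M}.$$

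By Lemma 3, the total loss is at most
$$\frac3R+12R^2Me^{-M}\le\frac4R,$$
where we used $R\ge8$. Fix the uniform variables at values that achieve this bound.

The tree finds the date, scans the assets, reads the cell of each listed price and ends with a payoff split. It has $(nTR)^{O(k_0)}$ leaves. For identical assets, the thresholds and cells are common to all assets, and $\hat V$ and $\alpha$ are symmetric. The $k_0+1$ highest prices then determine the action at each date. $\square$

### EC.4. Proof of Theorem 4

In both instances, stopping at date 1 pays zero and incurs a constant loss, so we assume the policy continues. At date 2 the payoff is constant and each random price takes one of two values. A policy with $S$ leaves thus reduces at that date to a decision tree on independent bits with at most $S$ leaves. We may assume it never reads a bit twice.

**Proof of part (a).** Let $h=\lfloor(n-1)/2\rfloor$, and let $m\le h/2$ be a sufficiently large integer. Put $\psi(z)=1-(1-1/m)^z$. The strike is 3 and there is no discounting.

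There are $2h$ risky assets starting at price 1. Independently, each doubles with probability $m/h$ at the first step and with probability $1/m$ at the second, and otherwise stays unchanged. One safe asset has prices $1$, $3+\psi(2m)$, $1$. Any remaining asset stays at 1.

At date 2, stopping pays $\psi(2m)$. Continuing is worth $\psi(Y)$, where $Y$ is the number of risky assets at the high price.

Reveal the bits in the order in which the tree reads them, continuing in a fixed order after it halts. The numbers $Y_1,Y_2$ of high bits among the first and last $h$ revealed are independent $\mathrm{Binomial}(h,m/h)$ variables.

Suppose $S\le\frac14(h/m)^{m/2}$. A leaf whose path reads at least $m/2$ high bits has probability at most $(m/h)^{m/2}$. Such leaves have total probability at most $1/4$. By Chebyshev's inequality, $|Y_1-m|\le2\sqrt m$ with probability at least $3/4$, and this implies $Y_1\ge m/2$ when $m\ge16$.

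Hence, with probability at least $1/2$, the tree halts within $h$ reads and $|Y_1-m|\le2\sqrt m$. This event and the action taken on it are determined by the first $h$ revealed bits.

By the Berry–Esseen theorem, each of the events $Y_2\ge m+3\sqrt m$ and $Y_2\le m-3\sqrt m$ has probability bounded below by an absolute constant. With constant probability, the action is therefore wrong and $|Y-2m|\ge\sqrt m$. By concavity, such a mistake costs at least
$$\psi(2m+\sqrt m)-\psi(2m)=\Omega(m^{-1/2}).$$

The loss is thus at least $c/\sqrt m$ for an absolute constant $c\in(0,1/4)$. Take $m=\lfloor c^2/(2\epsilon^2)\rfloor$, so that this loss exceeds $\epsilon$. Since $n\ge\epsilon^{-4}$ gives $h/m\ge4\sqrt n$, every $\epsilon$-optimal tree has more than $n^{m/4}$ leaves. $\square$

**Proof of part (b).** Divide the $n=2h$ assets into pairs. At date 2, each price is independently 1 with probability $\varrho=h^{-1/2}$ and otherwise 0. It then stays fixed.

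All offers are 0 at date 1 and $1/2$ at date 2. At date $2+i$, the assets in pair $i$ offer their prices and all others offer 1. Continuing at date 2 is worth 1 if some pair has both prices high, and 0 otherwise. A wrong action costs at least $1/2$.

Let $j=\lceil\sqrt h/10\rceil$ and suppose $S\le\varrho^{-j}/10$. Call a leaf *ordinary* if its path reads fewer than $j$ high bits and no complete high pair.

Leaves reading at least $j$ high bits have total probability at most $1/10$. The probability that one of the first $j-1$ high bits has a partner later found to be high is at most $(j-1)\varrho\le1/10$. Thus non-ordinary leaves have total probability at most $1/5$.

Conditional on an ordinary leaf, the probability that no pair is high is at least
$$(1-\varrho)^{j-1}(1-\varrho^2)^h\ge1/5.$$
Unconditionally, some pair is high with probability at least $1-e^{-1}>3/5$.

If ordinary leaves labelled **go** have total probability $z$, the probability of a wrong action is therefore at least
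$$\max\{z/5,\;2/5-z\}\ge1/15.$$
A loss below $1/30$ consequently requires $S>\varrho^{-j}/10=n^{\Omega(\sqrt n)}$. $\square$
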